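# How Much Does a Ranking Add? Approval Ballots Learn Within a Logarithmic Factor Under Monotone Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An election that selects $W$ of $M$ candidates can ask voters to approve $K$ of them, to sort them into a few grades, or to rank them all. Garg, Gelauff, Sakshuwong and Goel (2019) compare such designs by their learning rates on *design-invariant* electorates, where all scoring rules agree in the limit. They leave open how to weigh simple ballots against fast learning.

We determine the statistical side of this trade-off, up to absolute constants, for design-invariant electorates that have full support and are *monotone*: correcting a misordered pair never makes a ranking less likely. Examples include Mallows, Plackett–Luce and Thurstone models, and their mixtures with a common central order. On such an electorate, no mechanism that is consistent on all design-invariant electorates learns faster than the best scoring rule. Let $\rho$ be that rule's rate, capped at $1$, and let $\Lambda=\min\{M,\log(M/\rho)\}$. We prove that some ballot with $\ell+1$ grades learns at rate $\Omega(\rho\min\{1,\ell/\Lambda\})$, and that this is tight in the worst case. Thus the best $K$-Approval loses only a logarithmic factor.

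Under a second condition, which the same models satisfy, the organizer need not know the electorate. A sequential approval election identifies the winners with probability $1-\delta$ using $O\big(\frac{\Lambda}{\rho}(\log\frac1\delta+\log^4\frac M\rho)\big)$ voters in expectation. Any distribution over $K$ fixed in advance can lose a factor $\Omega(M/\log M)$.

## 1 Introduction

Participatory budgeting votes, primary polls and labeling tasks rarely ask for complete rankings, because ranking many options is hard work. They typically ask each voter for her $K$ favorites. The organizer would like to know how many extra voters this convenience costs.

Garg et al. (2019) give a way to make the question precise. They attach a large deviation rate to each positional scoring rule, so that two designs can be compared on a known voter distribution. They do not bound the gap between the best simple ballot and a full ranking. They also note that finding the best design takes knowledge that the organizer may lack.

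We address both issues without fixing a parametric model. Section 3 defines two conditions on the electorate, *monotonicity* and *regularity*, and shows that the standard noise models satisfy both. Throughout, the electorate is design-invariant and has full support.

- **Section 4.1.** On a monotone electorate, the best scoring rule is optimal among all mechanisms that are consistent on design-invariant electorates.
- **Section 4.2.** On a monotone electorate, logarithmically many grades recover a constant fraction of this optimal rate (capped at $1$), and plain $K$-Approval loses at most a logarithmic factor. The whole trade-off is tight, already for one winner.
- **Section 5.1.** If the electorate is also regular, a good $K$ can be found during the election from approval ballots alone. Randomizing over $K$ cannot replace this adaptivity.
- **Section 5.2.** Under regularity alone, groups of voters may have different central orders with the same top $W$. A lottery over logarithmically many values of $K$, tuned to the electorate, still comes within a logarithmic factor of the best scoring rule's capped rate.

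The Appendix contains all proofs.

## 2 Related work

**Learning properties of voting rules.** The closest work is Garg et al. (2019), whose model and rate formula we use. Caragiannis, Procaccia and Shah (2013) identify rules that recover a true ranking under broad families of monotone noise. Our monotonicity condition is in the same spirit, and is the "decreasing in transposition" property of Hollander, Proschan and Sethuraman (1977).

For recovering an entire Mallows ranking, Caragiannis and Micha (2017) show that a fixed $K$ needs exponentially many voters and a random $K$ polynomially many. Procaccia and Shah (2015) ask whether counting is the best way to aggregate given approval ballots. Chen et al. (2022) prove minimax bounds for top-$k$ selection with a fixed scoring vector. We instead compare ballot formats on each individual electorate, with the best use of full rankings as the benchmark.

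**Other approaches to limited elicitation.** Bentert and Skowron (2020) and Shah and Yu (2026) approximate or certify the winner of a given rule from partial ballots. Chen, Li and Mao (2018) and Goldberger and Rudi (2026) identify top sets by choosing which candidates to compare. Here every voter sees all candidates, and only the sizes of the grades are chosen.

**Quantization in hypothesis testing.** Bhatt et al. (2021) and Pensia, Jog and Loh (2024) show that compressing each sample to $D$ symbols raises the sample complexity $n$ of a simple binary test by a factor $O(\max\{1,(\log n)/D\})$. Our trade-off has the same shape. We borrow their use of dyadic levels, and of hard instances that spread information evenly over levels.

Their theorem does not apply to ballots. Their quantizer thresholds a likelihood ratio, whereas a ballot can only cut a ranking at given positions. For general electorates this restriction costs a factor linear in $M$ (Section 3.2).

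## 3 Model

### 3.1 Model primitives

**Candidates and voters.** There are $M\ge2$ candidates, and the goal is to select $W$ of them, where $1\le W<M$. Voters draw rankings $\sigma$ independently from a distribution $F$, the *electorate*. Candidate $i$ has position $\sigma(i)$, and position $1$ is best. Exchanging candidates $i$ and $j$ in $\sigma$ gives $\sigma^{ij}$. For a *cut* $K\in\{1,\dots,M-1\}$, let
$$p_i(K)=\Pr(\sigma(i)\le K),\qquad t_{ij}(K)=\Pr(\sigma(i)\le K<\sigma(j)).$$
Note that $p_i(K)-p_j(K)=t_{ij}(K)-t_{ji}(K)$.

**Outcome.** An electorate is *design-invariant* if it has $W$ *winners* such that $p_i(K)>p_j(K)$ for every winner $i$, loser $j$ and cut $K$. This holds exactly when all scoring rules select the same set in the limit (Garg et al. 2019, Proposition 1).

In all theorems, **the electorate $F$ on which performance is measured gives every ranking positive probability and is design-invariant with winners $\{1,\dots,W\}$.**

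**Elicitation and aggregation.** A *ballot with $\ell$ cuts* reveals the voter's top-$K$ set for at most $\ell$ values of $K$. It therefore sorts the candidates into at most $\ell+1$ grades of prescribed sizes. One cut gives an approval ballot, and $M-1$ cuts give a full ranking.

A *mechanism* chooses each voter's ballot, possibly at random and in light of earlier answers, and outputs $W$ candidates. We consider two kinds.

- A mechanism run on $N$ voters is *consistent* if its error probability tends to $0$ as $N\to\infty$ on every design-invariant electorate. Its *rate* at $F$ is $\limsup_N-\frac1N\log\Pr_F(\text{error})$.
- A mechanism that decides when to stop is *$\delta$-correct* if, on every design-invariant electorate, it outputs a wrong set with probability at most $\delta$. We always take $\delta\le1/10$.

**Scoring rules.** A scoring rule is a non-increasing, non-constant function $\beta$ on positions. It selects the $W$ candidates with the highest total score. Its *drops* are $w_K=\beta(K)-\beta(K+1)$, and it needs only the cuts where $w_K>0$. A single drop at $K$ gives $K$-Approval.

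Every scoring rule is consistent. By Propositions 2 and 4 of Garg et al. (2019), its rate is
$$r(\beta)=\min_{i\le W<j}\ \sup_{z\ge0}\ -\log\mathbb E\,e^{-z(\beta(\sigma(i))-\beta(\sigma(j)))},\tag{1}$$
and its error probability is at most $M^2e^{-r(\beta)N}$ for every $N$. We write
$$r^*=\sup_\beta r(\beta),\qquad \rho=\min\{r^*,1\},\qquad \Lambda=\min\{M,\log(M/\rho)\}.$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 3.2 Monotone and regular electorates

Design invariance alone does not make approval ballots efficient. Take $W=1$ and $M$ large. Put candidates $1$ and $2$ in positions $k$ and $k+1$, with $k$ uniform in $\{1,\dots,\lfloor M/4\rfloor\}$ and candidate $1$ ahead with probability $2/3$. Order the rest uniformly, and mix in a very small Mallows component to obtain full support and strict inequalities. The Borda rule has rate $\Omega(1)$. Each cut separates the two leaders with probability $O(1/M)$, so every $K$-Approval has rate $O(1/M)$.

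Each of the following conditions rules out such electorates. For $\sigma$ with $i$ above $j$, let $D_{ij}(\sigma)=F(\sigma)-F(\sigma^{ij})$.

**Definition 1.** $F$ is *monotone* if $D_{ij}\ge0$ for all $i<j$.

**Definition 2.** $F$ is *regular* if, for every winner $i$ and loser $j$, the function $D_{ij}$ is non-negative and does not decrease when $i$ is exchanged with a loser above it, or when $j$ is exchanged with a winner below it.

Regularity does not refer to any order among the winners or among the losers.

A *standard model* with a given central order is one of the following.

- A Mallows model, $F(\sigma)\propto\phi^{\mathrm{inv}(\sigma)}$, where $0<\phi<1$ and $\mathrm{inv}$ counts pairs that disagree with the central order.
- A ranking by independent utilities whose densities $f_i$ are positive on a common support interval, with $f_i/f_j$ non-decreasing whenever $i$ precedes $j$ in the central order.

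The second family contains all utilities $\theta_i+\xi_i$ with i.i.d. noise of positive log-concave density. In particular it contains the Thurstone and Plackett–Luce models.

**Proposition 1.** *Every mixture of standard models whose central orders have top set $\{1,\dots,W\}$ is regular. If all the central orders equal $1,\dots,M$, the mixture is also monotone.*

Voters may thus differ in their accuracy and in the family of their noise.

## 4 Learning Rates and Optimal Design

### 4.1 Learning rates with full rankings

A full ranking contains much that a scoring rule ignores. Our first result shows that a consistent mechanism gains nothing from it, even if the mechanism is designed for $F$.

**Theorem 1.** *Let $F$ be monotone. Some scoring rule has rate $r^*$, and no consistent mechanism has a larger rate at $F$. Every $\delta$-correct mechanism uses at least $\log(1/\delta)/(4\rho)$ voters in expectation at $F$.*

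The proof tilts $F$ against the optimal scoring rule. The optimality conditions force $W+1$ to catch up with $W$ at every cut at once. Monotonicity keeps all other comparisons intact, so the tilted electorate is a limit of design-invariant ones with different winners.

### 4.2 Learning rates with few grades

We can now state the main result.

**Theorem 2.** *Let $F$ be monotone. For every $\ell\ge1$ there is a scoring rule $\beta$ with at most $\ell$ non-zero drops such that*
$$r(\beta)\ \ge\ c\,\rho\,\min\{1,\ell/\Lambda\}.$$
*In particular, some $K$-Approval has rate at least $c\rho/\log(M/\rho)$.*

That $K$-Approval election errs with probability at most $\delta$ after $O(\Lambda\log(M/\delta)/\rho)$ voters. No constant depends on $W$ or on the noise model.

The proof rests on a counting argument. For $K\ge W$, a top-$K$ set that omits candidates $W$ and $W+1$ contains at least $K-W+1$ worse candidates. Promoting $W$ or $W+1$ into any of their places yields a ranking that is at least as likely. As a result, the cuts fall into $O(\Lambda)$ cells, within each of which they tend to separate $W$ from $W+1$ together. We then round the optimal rule to one drop per cell.

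The bound cannot be improved, even by adaptive ballots or other ways of aggregating them.

**Theorem 3.** *Let $W=1$. For every $M\ge2$ and $0<\zeta\le c$, there is a monotone and regular $F$ with $r^*=\Theta(\zeta)$ such that the following holds for every $\ell$. Among mechanisms that use only ballots with $\ell$ cuts,*

- *every consistent one has rate at most $C\rho\min\{1,\ell/\Lambda\}$ at $F$;*
- *every $\delta$-correct one uses at least $c\max\{1,\Lambda/\ell\}\log(1/\delta)/\rho$ voters in expectation at $F$.*

## 5 Theoretical Design Insights

### 5.1 Can $K$ be chosen without knowing the electorate?

The value of $K$ in Theorem 2 depends on $F$, and trying every value would multiply the number of voters by $M$. Regularity allows a much shorter search.

**Theorem 4.** *There is a $\delta$-correct mechanism that is given only $M$, $W$ and $\delta$ and uses only approval ballots, with the following guarantee. On every monotone and regular $F$, its expected number of voters is at most*
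$$C\,\frac{\Lambda}{\rho}\left(\log\frac1\delta+\log^4\frac M\rho\right).$$

Suppose $\log(1/\delta)\ge\log^4(M/\rho)$. By Theorem 1, this mechanism is then within a factor $O(\Lambda)$ of every $\delta$-correct mechanism that sees full rankings. By Theorem 3, no approval mechanism guarantees a smaller factor. For larger $\delta$ the factor is still polylogarithmic in $M/\rho$.

The search is guided by the probability that a ballot approves $W$ but not $W+1$. After rescaling, this probability is monotone in $K$ on each side of $W$. It can also be estimated without knowing which candidates $W$ and $W+1$ are. Binary search over its levels produces a short list containing a good $K$.

Adaptivity is necessary for this guarantee.

**Proposition 2.** *Let $W=1$ and $M\ge4$, and fix any distribution $\mu$ over cuts. There is a monotone and regular $F$ with $r^*\ge c/M$ at which every consistent mechanism that uses approval ballots with sizes drawn independently from $\mu$ has rate at most $C(\log M)/M^2$.*

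### 5.2 What if voters share no central order?

Garg et al. (2019) observe that a mixture of Mallows models remains design-invariant when its components order the winners differently. Such an electorate need not be monotone, and its hardest pair of candidates may change with $K$. It is regular by Proposition 1, and one short list of cuts turns out to serve all pairs.

**Theorem 5.** *Let $F$ be regular. There are a set $A$ of $O(\Lambda)$ cuts and a consistent mechanism, both depending on $F$, such that each voter gets an approval ballot with $K$ uniform in $A$, and the error probability at $F$ is at most $M^2\exp(-cN\rho/\Lambda)$.*

## 6 Discussion

For monotone electorates, the worst-case statistical value of ranking over well-chosen approval is logarithmic, and each added grade recovers a proportional share of it. By comparison, a ballot size chosen without data can lose a nearly linear factor. This suggests that a pilot to choose $K$ may be worth more than a richer ballot.

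The results have limits. The constants are large and unoptimized, and we report no experiments. The number of grades is only a proxy for voter effort. The benchmark in Theorem 1 covers mechanisms that are correct on all design-invariant electorates. Condorcet methods and estimators tailored to one parametric family need not have this property, and we do not claim the factor $\Lambda$ against them. Finally, we do not know whether the guarantee of Theorem 4 can be achieved under regularity alone.

## References

Bentert, M., and Skowron, P. 2020. Comparing election methods where each voter ranks only few candidates. *AAAI*.

Bhatt, A.; Nazer, B.; Ordentlich, O.; and Polyanskiy, Y. 2021. Information-distilling quantizers. *IEEE Transactions on Information Theory*.

Caragiannis, I., and Micha, E. 2017. Learning a ground truth ranking using noisy approval votes. *IJCAI*.

Caragiannis, I.; Procaccia, A. D.; and Shah, N. 2013. When do noisy votes reveal the truth? *EC*.

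Chen, W.; Zhou, R.; Tian, C.; and Shen, C. 2022. On top-$k$ selection from $m$-wise partial rankings via Borda counting. arXiv:2204.05742.

Chen, X.; Li, Y.; and Mao, J. 2018. A nearly instance optimal algorithm for top-$k$ ranking under the multinomial logit model. *SODA*.

Csiszár, I. 1975. $I$-divergence geometry of probability distributions and minimization problems. *Annals of Probability*.

Garg, N.; Gelauff, L.; Sakshuwong, S.; and Goel, A. 2019. Who is in your top three? Optimizing learning in elections with many candidates. arXiv:1906.08160.

Goldberger, M., and Rudi, N. 2026. Optimal top-$k$ identification from pairwise comparisons. arXiv:2607.08979.

Hollander, M.; Proschan, F.; and Sethuraman, J. 1977. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*.

Honda, J., and Takemura, A. 2010. An asymptotically optimal bandit algorithm for bounded support models. *COLT*.

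Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.

Pensia, A.; Jog, V.; and Loh, P.-L. 2024. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*. arXiv:2206.02765.

Procaccia, A. D., and Shah, N. 2015. Is approval voting optimal given approval votes? *NIPS*.

Shah, N., and Yu, Z. 2026. The art of calling the winner by asking just enough questions: Competitive preference elicitation with next-best queries. arXiv:2608.29087.

## Appendix: Proofs

### A.1 Standard models

**Proof of Proposition 1.** Both conditions are linear inequalities in $F$, so it suffices to treat a single standard model. Let $i$ precede $j$ in its central order, and let $\sigma$ rank $i$ above $j$.

*Mallows.* Let $m$ count the candidates that lie between $i$ and $j$ both in $\sigma$ and in the central order. Exchanging $i$ and $j$ adds $2m+1$ inversions, so $D_{ij}(\sigma)=F(\sigma)(1-\phi^{2m+1})\ge0$. Each move in Definition 2 corrects a misordered pair, so it does not decrease $F(\sigma)$. It also enlarges the set of candidates placed between $i$ and $j$, so it does not decrease $m$.

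*Independent utilities.* We have $F(\sigma)=\int_{x_1>\dots>x_M}\prod_u f_u(x_{\sigma(u)})\,dx$. In the corresponding integral for $D_{ij}$, the factors for $i$ and $j$ are replaced by
$$\Delta(x,y)=f_i(x)f_j(y)-f_j(x)f_i(y),$$
which is non-negative for $x>y$.

Now let $i$ be a winner, and let $j$ and $u$ be losers with $u$ placed above $i$. Exchanging $i$ and $u$ replaces $\Delta(x,y)f_u(z)$ by $\Delta(z,y)f_u(x)$, where $z>x>y$. So it suffices that $\Delta(\cdot,y)/f_u$ is non-decreasing to the right of $y$.

- If $u$ precedes $j$, write this function as $f_j(y)\,f_i/f_u-f_i(y)\,f_j/f_u$. The first ratio is non-decreasing and the second is non-increasing.
- If $j$ precedes $u$, write it as $(f_j/f_u)\cdot\big(f_j(y)\,f_i/f_j-f_i(y)\big)$. Both factors are non-negative and non-decreasing.

The other move follows by negating all utilities. ∎

### A.2 Notation and basic lemmas

Fix a winner $i$ and a loser $j$. Let $I=I(\sigma)$ be the interval of cuts that separate them. Define measures on intervals by
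$$a(\cdot)=\Pr(I\in\cdot\,,\ i\text{ above }j),\qquad b(\cdot)=\Pr(I\in\cdot\,,\ j\text{ above }i),\qquad d=a-b.$$
Either of our two conditions gives $d\ge0$. For a measure $\mu$ on intervals, write $\mu_K=\mu(I\ni K)$. Thus $a_K=t_{ij}(K)$ and $b_K=t_{ji}(K)$.

For drops $w\ge0$, let $w(I)=\sum_{K\in I}w_K$. The score difference between $i$ and $j$ is $Y_w=\pm w(I)$. Put $\psi(x)=e^x+e^{-x}-2$. Then
$$h(w):=\mathbb E[1-e^{-Y_w}]=G(w)-P(w),$$
where the *gain* and *penalty* are
$$G(w)=\sum_I d(I)\big(1-e^{-w(I)}\big),\qquad P(w)=\sum_I b(I)\,\psi(w(I)).$$
The function $G$ is concave and subadditive. On $[0,\infty)$, the function $\psi$ is increasing, convex and superadditive. It satisfies $\psi(x)\ge x^2$, and $\psi(\lambda x)\le\lambda^2\psi(x)$ for $0\le\lambda\le1$.

For a set $A$ of cuts, let $H(A)$ be the supremum of $h(w)$ over $w\ge0$ supported on $A$. Let $H^*$ be this value when $A$ contains all cuts. Since $h$ is subadditive,
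$$H(A\cup A')\le H(A)+H(A').\tag{2}$$
For a single cut, the best drop is $\frac12\log(a_K/b_K)$, and
$$H(\{K\})=(\sqrt{a_K}-\sqrt{b_K})^2\in\left[\frac{d_K^2}{4a_K},\ \frac{d_K^2}{a_K}\right].\tag{3}$$

**Lemma 1 (pivotal pair).** *Let $F$ be monotone. Let $\Phi(k,k')$ be non-increasing in $k$ and non-decreasing in $k'$. Over pairs $i\ne j$, the value $\mathbb E\,\Phi(\sigma(i),\sigma(j))$ is non-increasing in $i$ and non-decreasing in $j$.*

*Proof.* For $i<i'$, both different from $j$, the value at $(i,j)$ minus the value at $(i',j)$ is
$$\sum_{\sigma:\ i\text{ above }i'}D_{ii'}(\sigma)\big[\Phi(\sigma(i),\sigma(j))-\Phi(\sigma(i'),\sigma(j))\big]\ge0.$$
The argument for $j$ is the same. ∎

The lemma applies to $t_{ij}(K)$. Applied to $\Phi=1-e^{-z(\beta(k)-\beta(k'))}$, it shows that $(W,W+1)$ attains the minimum in (1). Except in Lemma 2 and the proof of Theorem 5, our notation refers to this pair. For monotone $F$ and a rule $\beta$ with drops $w$, we get
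$$r(\beta)\ge h(w),\qquad H^*=1-e^{-r^*}\in[\rho/2,\rho].\tag{4}$$

Let $\nu(K)=|K-W|+1$. The cuts have two *sides*, $K\ge W$ and $K<W$. A *band* consists of the cuts on one side with a given value of $\lfloor\log_2\nu(K)\rfloor$. A *cell* is a set of consecutive cuts inside one band. Its *anchor* is its end nearest to $W$, and the other end is its *far end*.

**Lemma 2 (exchange).** *Suppose that $F$ is monotone, the pair is $(W,W+1)$, and $\mu\in\{a,b\}$. Or suppose that $F$ is regular, the pair is any winner and loser, and $\mu\in\{a,d\}$. Then:*

1. *On each side, $\mu_K/\nu(K)$ does not increase as $K$ moves away from $W$.*
2. *A cell $B$ with anchor $K$ and far end $K'$ satisfies $\mu(I\supseteq B)\ge\mu_{K'}\,\nu(K)/\nu(K')$.*
3. *For any disjoint cells on one side, $\mu(I\text{ meets one of them})\le2\,\mu(I\text{ contains one of their anchors})$.*

*Proof.* Let $\mathrm{top}<\mathrm{bot}$ be the two positions of the pair. In each case, $\mu$ is obtained by summing a non-negative weight over rankings: either $F$ restricted to one orientation of the pair, or $D_{ij}$. By Definition 1 or 2, this weight does not decrease when the upper candidate is exchanged with a loser above it, or the lower candidate with a winner below it.

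Fix $W\le K\le K'<k$, and take a ranking with $K<\mathrm{top}\le K'$ and $\mathrm{bot}=k$. Its first $K$ positions hold at most $W-1$ winners, and hence at least $\nu(K)$ losers. Exchanging the upper candidate with any of these gives a ranking of no smaller weight with $\mathrm{top}\le K$ and $\mathrm{bot}=k$. Each resulting ranking arises at most $K'-K$ times, since the old value of $\mathrm{top}$ determines its source. Therefore
$$\nu(K)\,\mu(K<\mathrm{top}\le K',\ \mathrm{bot}=k)\le(K'-K)\,\mu(\mathrm{top}\le K,\ \mathrm{bot}=k).$$
Since $\nu(K')=\nu(K)+K'-K$, this rearranges to
$$\frac{\mu(\mathrm{top}\le K',\ \mathrm{bot}=k)}{\nu(K')}\le\frac{\mu(\mathrm{top}\le K,\ \mathrm{bot}=k)}{\nu(K)}.\tag{5}$$
Summing over $k>K'$ proves parts 1 and 2.

For part 3, fix $\mathrm{bot}=k$. Let $[K,K'']$ be the last of the given cells with $K<k$. If there is none, $I$ meets no cell. Otherwise, $I$ meets a cell exactly when $\mathrm{top}\le K':=\min\{K'',k-1\}$, and it contains an anchor exactly when $\mathrm{top}\le K$. Apply (5), use $\nu(K')\le2\nu(K)$, and sum over $k$.

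For the other side, reverse all rankings and exchange the roles of winners and losers. This sends $(K,W)$ to $(M-K,M-W)$ and preserves $\nu$. ∎

**Lemma 3 (few cells).** *Let $0<\eta<1$. Let $u_K\in[0,1]$ be such that $u_K/\nu(K)$ does not increase away from $W$ on either side. The cuts can be partitioned into at most $\min\{M,C\log(M/\eta)\}$ cells such that the anchor $K$ and far end $K'$ of each satisfy*
$$u_K\le2u_{K'}\,\nu(K)/\nu(K')+2M\eta.$$

*Proof.* Move away from $W$ on each side. Start a new cell whenever the band or the integer $\lfloor\log_2\max\{u_K/\nu(K),\eta\}\rfloor$ changes. Both change monotonically, so they change $O(\log(M/\eta))$ times in total. Within a cell, $u_K/\nu(K)\le2(u_{K'}/\nu(K')+\eta)$, and $\nu(K)\le M$. ∎

The last lemma is the standard change of measure argument; see Kaufmann, Cappé and Garivier (2016).

**Lemma 4.** *Let $F$ and $Q$ be design-invariant with different winners. For each ballot that a mechanism may use, let $\bar F$ and $\bar Q$ be the laws of the answer.*

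1. *If always $\mathrm{KL}(\bar Q\|\bar F)\le\kappa$, then a consistent mechanism has rate at most $\kappa$ at $F$.*
2. *If always $\mathrm{KL}(\bar F\|\bar Q)\le\kappa$, then a $\delta$-correct mechanism has $\mathbb E_FN\ge\log(1/\delta)/(2\kappa)$.*

*If ballots are drawn independently from a fixed distribution, it suffices that $\kappa$ bounds the average divergence.*

*Proof.* Apply the chain rule to the transcript, and then the data processing inequality to the event that the output is the winner set of $F$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws.

In part 1, let $p$ and $q$ be the probabilities under $F$ and $Q$ that this event fails. Then $N\kappa\ge\mathrm{kl}(q,p)\ge q\log(1/p)-\log2$, and $q\to1$.

In part 2, assume $\mathbb E_FN<\infty$. Truncating the transcript at $n$ voters and letting $n\to\infty$ gives $\kappa\,\mathbb E_FN\ge\mathrm{kl}(1-\delta,\delta)\ge\frac12\log(1/\delta)$. ∎

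### A.3 Learning rates

**Proof of Theorem 1.** We use the dual forms of the two information projections, as in Csiszár (1975) and Honda and Takemura (2010). Let $X_K=\mathbb I[\sigma(W)\le K]-\mathbb I[\sigma(W+1)\le K]$, so that $Y_w=\sum_Kw_KX_K$.

*First tilt.* The event that $W+1$ is first and $W$ is last has positive probability, and on it $Y_w=-\sum_Kw_K$. So $Z(w)=\mathbb Ee^{-Y_w}$ attains its minimum over $w\ge0$. By (4) the minimum is $e^{-r^*}<1$, and the minimizer $w$ gives a rule of rate $r^*$.

Put $Q_1=Fe^{-Y_w}/Z(w)$. First-order optimality gives $\mathbb E_{Q_1}X_K\le0$ for all $K$, with equality where $w_K>0$. Hence $\mathbb E_{Q_1}Y_w=0$, and $\mathrm{KL}(Q_1\|F)=r^*$.

*Second tilt.* For the same reason, $\mathbb E\log(1+Y_v)$ attains its maximum over $v\ge0$ with $\sum_Kv_K<1$. At the maximizer, $\mathbb E[X_K/(1+Y_v)]\le0$ for all $K$, with equality where $v_K>0$. Thus $\mathbb E[Y_v/(1+Y_v)]=0$. It follows that $Q_2=F/(1+Y_v)$ is a probability distribution, with $\mathbb E_{Q_2}X_K\le0$ for all $K$.

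On $(-1,1]$ we have $\log(1+x)\le2(1-e^{-x/2})$. Indeed, the two sides agree at $0$, and $e^{-x/2}-1/(1+x)$ has the sign of $x$ there. So
$$\mathrm{KL}(F\|Q_2)=\mathbb E\log(1+Y_v)\le2h(v/2)\le2\rho.$$

*The tilted winners.* Let $Q$ be either tilt, and let $S=\{1,\dots,W-1,W+1\}$. We claim that under $Q$ we have $p_i(K)\ge p_j(K)$ for all $i\in S$, $j\notin S$ and $K$. For the pair $(W+1,W)$, this is the inequality $\mathbb E_QX_K\le0$.

Every other such pair has $i<j$. Let $\sigma$ rank $i$ above $j$. Passing to $\sigma^{ij}$ moves $W$ up, or moves $W+1$ down, or moves neither. So it does not decrease the score difference, and does not increase the tilting factor. By monotonicity it does not increase $F$. Hence $Q(\sigma)\ge Q(\sigma^{ij})$, which gives $t_{ij}(K)\ge t_{ji}(K)$ under $Q$ and proves the claim.

Mix $Q$ with an arbitrarily small amount of a Mallows model with top set $S$. The result is design-invariant with winners $S$. The divergences change arbitrarily little, since all distributions involved have full support. Every answer is a function of the ranking, so Lemma 4 gives both bounds. ∎

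**Proof of Theorem 2.** Take $w$ with $h(w)=H^*$, and put $g=G(w)$. Then $g\ge H^*$ and $g\ge P(w)$.

*Cells.* Apply Lemma 3 to $u_K=b_K$ with $\eta=H^*/(250M^2)$. This gives $O(\Lambda)$ cells. By parts 3 and 2 of Lemma 2, a cell $B$ with anchor $K$ satisfies
$$b(I\text{ meets }B)\le2b_K\le4\,b(I\supseteq B)+4M\eta.$$
Let $x_B=w(B)$ and $y_B=\min\{x_B,4\}$. Superadditivity of $\psi$ gives $\sum_B\psi(x_B)\,b(I\supseteq B)\le P(w)\le g$. Since $52<\psi(4)<53$,
$$\sum_B\psi(y_B)\,b(I\text{ meets }B)\le4g+212M^2\eta\le5g.\tag{6}$$
Call $B$ *large* if $x_B>4$, and *small* otherwise. By (6),
$$b(I\text{ meets a large cell})\le g/10.\tag{7}$$

*Rounding.* We define random drops $v$, in the style of Maurey's sampling argument. In a large cell, put a drop of $4$ at the anchor. In a small cell with $x_B>0$, put a drop of $x_B$ at one cut $K\in B$, chosen with probability $w_K/x_B$, independently across cells. Thus $v(B)=y_B$ for every cell.

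*The penalty stays small.* An interval meets at most two cells without containing them. So $v(I)$ is at most $w(I)$ plus the values $y_B$ of those cells. For $\lambda\le1/3$, convexity gives
$$\psi(\lambda v(I))\le9\lambda^2\psi(v(I)/3)\le3\lambda^2\Big[\psi(w(I))+\sum_{B\text{ met by }I}\psi(y_B)\Big].$$
Summing against $b$ and using (6), we get $P(\lambda v)\le18\lambda^2g$ for every outcome of the rounding.

*The gain survives.* Let $w^\circ$ be the restriction of $w$ to small cells. Then
$$g\le G(w^\circ)+d(I\text{ meets a large cell}).\tag{8}$$
For $0<x\le4$ we have $(1-e^{-x})/x\ge1/5$. Taking the expectation over the rounding,
$$\mathbb E\,e^{-v(I)}\le\prod_{B:\ 0<x_B\le4}\Big(1-w(I\cap B)\,\frac{1-e^{-x_B}}{x_B}\Big)\le e^{-w^\circ(I)/5}.$$
By concavity, $\mathbb E\,G(v)\ge G(w^\circ/5)\ge G(w^\circ)/5$.

For the second term of (8), let $\mathcal L$ be the event that $I$ contains the anchor of a large cell. On $\mathcal L$ we have $v(I)\ge4$, so $G(v)\ge(1-e^{-4})\,d(\mathcal L)$. Using $d\le a$, then part 3 of Lemma 2 for $a$ on both sides, and then (7),
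$$d(I\text{ meets a large cell})\le4a(\mathcal L)=4d(\mathcal L)+4b(\mathcal L)\le5G(v)+0.4g.$$
So (8) gives $0.6g\le10\,\mathbb E\,G(v)$. Fix an outcome with $G(v)\ge0.06g$. With $\lambda=1/600$,
$$h(\lambda v)\ge\lambda G(v)-18\lambda^2g\ge g/20000\ge H^*/20000.$$

*Fewer cuts.* The support of $v$ has $L=O(\Lambda)$ cuts. Split it into $\lceil L/\ell\rceil$ groups of at most $\ell$ cuts. By (2), some group $A$ has
$$H(A)\ge\frac{H^*}{20000\lceil L/\ell\rceil}.\tag{9}$$
The theorem follows from (4). ∎

**Proof of Theorem 3.** We first describe a family of electorates, and then choose two members of it.

*The family.* Take consecutive blocks of positions $J_1,\dots,J_n$, starting at position $1$, and numbers
$$y_1\ge x_2\ge y_2\ge\dots\ge x_n\ge y_n>0.$$
For distinct positions $k\in J_s$ and $m\in J_t$, let $q(k,m)=x_t$ if $s<t$, and $q(k,m)=y_s$ if $s\ge t$. Let $q=0$ if either position is outside the blocks. Scale the numbers so that $q$ sums to one. Give candidates $1$ and $2$ the positions $(k,m)$ with probability $q(k,m)$, and order the rest uniformly.

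The function $q$ is non-increasing in each argument. For $k<m$, the difference $q(k,m)-q(m,k)$ is non-negative and non-increasing in $k$. This proves monotonicity, and regularity for the pair $(1,2)$.

Now let $j\ge3$, and let candidates $1,j,2$ have positions $k,k',m$ with $k<k'$. Then $D_{1j}$ is proportional to $q(k,m)-q(k',m)$. This does not decrease when $1$ moves up by an exchange with a candidate other than $2$. If $m<k$ and $1$ is exchanged with $2$, it becomes $q(m,k)-q(k',k)$. This is no smaller, since $q(m,k)\ge q(k,m)$ and $q(k',k)\le q(k',m)$. So $F$ is regular.

Let $Q$ be $F$ with the names $1$ and $2$ exchanged, and fix a ballot. For a grade $U$ above a grade $V$, let $a_{UV}$ be the probability under $F$ that $1$ is in $U$ and $2$ is in $V$. Let $b_{UV}$ be the probability of the reverse. Given the grades of $1$ and $2$, the rest of the answer has the same law under $F$ and $Q$. So the divergence in either direction equals
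$$\sum_{U,V}(a_{UV}-b_{UV})\log\frac{a_{UV}}{b_{UV}}\ \le\ \sum_{U,V}\frac{(a_{UV}-b_{UV})^2}{b_{UV}}=:\chi,\tag{10}$$
where pairs of probability zero are omitted.

To obtain full support and strict design invariance, mix $F$ with a sufficiently small amount of a Mallows model centered at $1,\dots,M$, and change $Q$ accordingly. Monotonicity and regularity are preserved. Lower bounds on $h(w)$ persist up to a factor of $2$ by continuity. Positive upper bounds on divergences persist up to a factor of $2$ by joint convexity. We may therefore compute with the unmixed electorate.

In both instances below, $y_t=4^{-t}/Z$ and $x_t=(1+\varepsilon_t)y_t$, where $0<\varepsilon_t\le1$ and $Z$ normalizes. We show that, for $n\ge2$,
$$H^*\ge c\zeta,\qquad\text{and}\qquad\chi\le C\zeta\min\{1,\ell/n\}\ \text{ for every ballot with $\ell$ cuts}.\tag{11}$$

*Growing blocks.* Let $n=\lfloor\log_2M\rfloor$, $|J_t|=2^{t-1}$ and $\varepsilon_t=\varepsilon=\sqrt\zeta$. For $s<t$, the probability that $2$ is in $J_s$ and $1$ is in $J_t$ is $2^{s-t}/(4Z)$. Also $Z=\Theta(n)$.

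Put a drop of $\lambda\varepsilon$ between consecutive blocks, with $\lambda\le1/2$. Then $G\ge c\lambda\zeta$. Since $e^{1/2}<2$,
$$P\le4\lambda^2\zeta\sum_{s<t}\frac{2^{s-t}}{4Z}\,\psi\Big(\frac{t-s}2\Big)\le C\lambda^2\zeta.$$
A small constant $\lambda$ gives $H^*\ge c\zeta$.

A cut $K\in J_u$ can separate a position in $J_s$ from a later one in $J_t$ only if $s\le u\le t$. Hence $d_K\le\varepsilon/Z$. The total mass of $d$ is at most $\varepsilon$, and $a_{UV}-b_{UV}\le\varepsilon b_{UV}$. So $\chi\le\varepsilon\min\{\varepsilon,\ell\varepsilon/Z\}$, which proves (11).

*Single positions.* Let $n=\min\{M,\lfloor\log_4(1/\zeta)\rfloor\}$, $J_t=\{t\}$ and $\varepsilon_t=2^t\sqrt{\zeta/(nt)}$. Then $Z=\Theta(1)$, and
$$(t-1)\,\varepsilon_t^2\,y_t=\Theta(\zeta/n)\qquad(2\le t\le n).$$
Put a drop of $\lambda\varepsilon_t$ at cut $t-1$, with $\lambda\le1$. Since $\varepsilon_{t+1}\ge\sqrt2\,\varepsilon_t$, positions $s<t$ differ in score by between $\lambda\varepsilon_t$ and $4\lambda\varepsilon_t$. So again $G\ge c\lambda\zeta$ and $P\le C\lambda^2\zeta$, and $H^*\ge c\zeta$.

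Suppose grade $V$ starts at position $t\le n$. The numbers $\varepsilon_ty_t$ at least halve at each step. So for each higher grade $U$, we have $a_{UV}-b_{UV}\le2|U|\varepsilon_ty_t$ and $b_{UV}\ge|U|y_t$. Thus $V$ contributes at most $4(t-1)\varepsilon_t^2y_t=O(\zeta/n)$ to $\chi$. At most $\min\{\ell,n\}$ grades contribute, which proves (11).

*Conclusion.* For $\zeta\le1/16$, choose the instance with the larger $n$. Then $n\ge2$ and $n\ge c\min\{M,\log(M/\zeta)\}$. By (4) and (11), $r^*\ge c\zeta$. Lemma 4 applied to full rankings gives $r^*\le C\zeta$. Hence $\rho=\Theta(\zeta)$ and $n\ge c\Lambda$. Both claims now follow from (10), (11) and Lemma 4. ∎

### A.4 Design insights

**Proof of Theorem 4.** The mechanism is built from small polls, which we call probes.

*Probes.* A probe at cut $K$ with parameters $(\varepsilon,\xi)$ gives $K$-Approval ballots to $\lceil\varepsilon^{-2}\log(2M^2/\xi)\rceil$ new voters. For $i\ne j$, let $s_{ij}$ be the square root of the fraction who approve $i$ but not $j$.

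Call the probe *accurate* if $|s_{ij}-\sqrt{t_{ij}(K)}|\le\varepsilon$ for all $i\ne j$. By the Chernoff bound and the inequality $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$, this has probability at least $1-\xi$. The probe reports:

- the set $S$ of the $W$ most approved candidates, with ties broken arbitrarily;
- the *margin* $\hat m=\min_{i\in S,\,j\notin S}(s_{ij}-s_{ji})$;
- the *level* $\hat u$, obtained by taking for each $i$ the $(M-W)$-th largest of the values $s_{ij}$ with $j\ne i$, and then the $W$-th largest of these $M$ numbers.

Let $m_K=\sqrt{a_K}-\sqrt{b_K}$. An accurate probe has three properties.

(i) On any design-invariant electorate, $\hat m>2\varepsilon$ implies that $S$ is the winner set. Indeed, it gives $t_{ij}(K)>t_{ji}(K)$, and so $p_i(K)>p_j(K)$, for all $i\in S$ and $j\notin S$.

(ii) On a monotone $F$, if $m_K>2\varepsilon$ or $\hat m>2\varepsilon$, then $|\hat m-m_K|\le2\varepsilon$. By Lemma 1, $m_K$ is the minimum of $\sqrt{t_{ij}(K)}-\sqrt{t_{ji}(K)}$ over winners $i$ and losers $j$. Either hypothesis makes $S$ the winner set, so both minima range over the same pairs.

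(iii) On a monotone $F$, we have $|\hat u-\sqrt{a_K}|\le\varepsilon$. To see this, apply the same order statistics to the true values $t_{ij}(K)$, using Lemma 1. A winner $i$ yields $t_{i,W+1}(K)\ge a_K$, with equality for $i=W$. A loser $i$ yields $t_{i,W}(K)\le b_K\le a_K$. So the $W$-th largest is $a_K$. Order statistics commute with square roots, and they move by at most $\varepsilon$ when all entries do.

*The mechanism.* In round $n=1,2,\dots$, set $\varepsilon=2^{-n}$ and $R_n=2(n+1)(1+\log_2M)^2$.

1. For each band and each $\alpha\in\{1,\frac12,\dots,2^{-n}\}$, run the following binary search. Number the band's cuts $1,\dots,k$ moving away from $W$. Start with $\mathrm{lo}=0$ and $\mathrm{hi}=k+1$. While $\mathrm{hi}-\mathrm{lo}>1$, probe the cut numbered $\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ with parameters $(\varepsilon,1/(20R_n))$. Move $\mathrm{hi}$ to this number if $\hat u\le2\alpha$, and move $\mathrm{lo}$ to it otherwise.
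2. Take the cut at which the largest margin was observed in step 1. Probe it again with parameters $(\varepsilon,\delta2^{-n})$. If the new margin exceeds $2\varepsilon$, stop and output this probe's set $S$.

By (i), a wrong output requires an inaccurate probe in step 2. This has probability at most $\sum_n\delta2^{-n}=\delta$, so the mechanism is $\delta$-correct.

Step 1 uses at most $R_n$ probes. Hence, given the earlier rounds, all probes of a round are accurate with probability at least $9/10$.

*Stopping.* Let $F$ be monotone and regular, and let $K^*$ maximize $m_K$. By (3) and (9) with $\ell=1$, we have $m_{K^*}^2\ge c\rho/\Lambda$. Let $n_0$ be the first round with $\varepsilon<m_{K^*}/160$. We show that the mechanism stops in any round $n\ge n_0$ whose probes are all accurate.

Consider the search in the band of $K^*$ with $\sqrt{a_{K^*}}\le\alpha<2\sqrt{a_{K^*}}$. Such an $\alpha$ is on the list, because $160\varepsilon<m_{K^*}\le\sqrt{a_{K^*}}\le1$.

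By Lemma 2, every cut of this band at or beyond $K^*$ has $a_K\le2a_{K^*}$. By (iii), a probe there has level at most $\sqrt2\alpha+\varepsilon\le2\alpha$. So $\mathrm{lo}$ always stays before $K^*$. The search therefore ends with $\mathrm{hi}$ at a probed cut $K$ that is no farther from $W$ than $K^*$, and whose level was at most $2\alpha$.

For this cut, (iii) gives $\sqrt{a_K}\le2\alpha+\varepsilon\le5\sqrt{a_{K^*}}$. Lemma 2 applied to $d$ gives $d_K\ge d_{K^*}/2$; this is the only use of regularity. By (3),
$$m_K\ge\frac{d_K}{2\sqrt{a_K}}\ge\frac{d_{K^*}}{20\sqrt{a_{K^*}}}\ge\frac{m_{K^*}}{20}>8\varepsilon.$$
Now apply (ii) three times. The probe at $K$ had margin above $6\varepsilon$. So the cut $K'$ chosen in step 2 has $m_{K'}>4\varepsilon$. So its new margin exceeds $2\varepsilon$, and the mechanism stops.

*Cost.* Round $n$ uses at most $C4^n\big(\log(1/\delta)+(n+\log M)^4\big)$ voters. Round $n_0+k$ is reached with probability at most $10^{-k}$. The expected total is therefore at most $C4^{n_0}\big(\log(1/\delta)+(n_0+\log M)^4\big)$. Finally, $4^{n_0}=O(\Lambda/\rho)$ and $n_0=O(\log(M/\rho))$. ∎

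**Proof of Proposition 2.** For an integer $m$ with $M/2<m\le M$, use the family from the proof of Theorem 3, with the same small Mallows component. Take $J_1=\{1,\dots,m-1\}$, $J_2=\{m\}$, $y_2=y$ and $y_1=x_2=2y$. Normalization gives $y=\Theta(M^{-2})$.

By (3), $H(\{m-1\})=(\sqrt2-1)^2(m-1)y$, so $r^*\ge c/M$.

For $K<m$ we have $d_K=Ky$ and $b_K\ge K(m-K)y$. By (10), the divergence of a $K$-Approval ballot is at most $C/(M(m-K))$. For $K\ge m$ it is zero. Moreover,
$$\sum_{m\le M}\ \sum_{K<m}\frac{\mu(K)}{m-K}\le1+\log M.$$
There are at least $M/2$ admissible values of $m$, so one of them has inner sum $O((\log M)/M)$. For that value, the average divergence is $O((\log M)/M^2)$. Lemma 4 completes the proof. ∎

**Proof of Theorem 5.** Let $\tau_K=\min_{i\le W<j}t_{ij}(K)$. By Lemma 2, $\tau_K/\nu(K)$ does not increase away from $W$. Apply Lemma 3 to $\tau$ with $\eta=\rho/(200M^2)$. Let $A$ be the set of anchors of the resulting $O(\Lambda)$ cells.

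Fix any winner $i$ and loser $j$, and let $a,b,d,H$ refer to this pair. By (1), this pair has $H^*\ge1-e^{-r^*}\ge\rho/2$. Fix a cell $B$ with anchor $K$ and far end $K'$. By the reversal used in Lemma 2, we may assume $K\ge W$.

*The cells suit every pair.* Let $(i',j')$ attain $\tau_K$. Consider the event $K<\sigma(i')\le K'$.

- Its part with $\sigma(j')\le K$ has probability at most $t_{j'i'}(K)\le\tau_K$.
- On the remaining part, exchange $i'$ with any of the at least $\nu(K)$ losers in the top $K$. This does not decrease $F$, and it gives a ranking counted by $t_{i'j'}(K)$. Each such ranking arises at most $K'-K\le\nu(K)$ times. So this part also has probability at most $\tau_K$.

Together with design invariance, this gives
$$p_j(K')\le p_{i'}(K')\le p_{i'}(K)+2\tau_K\le p_{j'}(K)+3\tau_K\le p_i(K)+3\tau_K.$$
Since $p_i(K)=p_j(K)+d_K$, it follows that
$$a_K\le a_{K'}+p_j(K')-p_j(K)\le a_{K'}+d_K+3\tau_K.$$
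Lemma 3 gives $\tau_K\le2\tau_{K'}+2M\eta\le2a_{K'}+2M\eta$. Lemma 2 gives $a_{K'}\le2a(I\supseteq B)\le2b(I\supseteq B)+2d_K$. Combining these,
$$a_K\le14\,b(I\supseteq B)+15d_K+6M\eta.\tag{12}$$

*The anchor represents its cell.* By Lemma 2, $d(I\text{ meets }B)\le2d_K$. So drops on $B$ with total $x$ have $h\le2d_K\min\{x,1\}-b(I\supseteq B)\,x^2$. Hence
$$H(B)\le\min\{2d_K,\ d_K^2/b(I\supseteq B)\}.$$
There are three cases.

- If $a_K\le24M\eta$, then $H(B)\le48M\eta$.
- If $d_K\ge a_K/60$, then $H(B)\le120\,d_K^2/a_K$.
- Otherwise (12) gives $b(I\supseteq B)\ge a_K/28$, and $H(B)\le28\,d_K^2/a_K$.

By (3), in every case $H(B)\le480\,H(\{K\})+48M\eta$. Summing over the cells and using (2),
$$\sum_{K\in A}H(\{K\})\ge\frac{\rho/2-48M^2\eta}{480}\ge\frac{\rho}{1920}.\tag{13}$$

*The mechanism.* Draw each voter's $K$ uniformly from $A$. Give each unordered pair of candidates a positive weight at each $K\in A$. For a winner and a loser of $F$, the weight is that pair's value of $\frac12\log(a_K/b_K)$. For all other pairs it is $1$.

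Say that one candidate *beats* another if it has the larger approval total when ballots are counted with their pair's weights. If some set of $W$ candidates beats every other candidate, that set is unique, and the mechanism outputs it. Otherwise the output is arbitrary.

The weights are positive, so the law of large numbers shows that this mechanism is consistent. At $F$, the Chernoff bound shows that a given winner fails to beat a given loser with probability at most
$$\Big(1-\frac1{|A|}\sum_{K\in A}H(\{K\})\Big)^N.$$
By (13), this is at most $\exp(-cN\rho/\Lambda)$. A union bound over the pairs completes the proof. ∎
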